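\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X_N}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hf}{\widehat f}
\newcommand{\hF}{\widehat F}
\newcommand{\hp}{\widehat\phi}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Honest Confidence Bands from the Log-concave Martingale Posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The martingale posterior of Cui and Walker for a univariate log-concave density is obtained by repeatedly sampling from the nonparametric maximum likelihood estimate and refitting it. We show that its draws form an honest confidence band. Given $N$ observations, take $N^a$ draws with $a>1/5$, run each to a horizon $M$ with $M/N\to\infty$, and widen their envelope by any fixed factor greater than one. With probability tending to one, uniformly over all log-concave densities, the band contains the true density between its $N^{-1/3}$ and $1-N^{-1/3}$ quantiles. Its width at each such point is of the order of the local modulus of continuity at Hellinger radius $\sqrt{\log N/N}$. No smoothness or self-similarity is assumed. The exponent is sharp: if $a<1/5$, the worst-case coverage tends to zero for widening factors close to one. We give a corresponding result for widened pointwise credible intervals of high level. Without widening, equal-tailed credible intervals of any fixed level have coverage tending to zero at the mode of the Laplace density.
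\end{abstract}

\section{Introduction}

This paper is about the frequentist coverage of the martingale posterior for a log-concave density. Let $\F$ be the class of upper semicontinuous log-concave densities on $\mathbb R$, and let $X_{1:N}$ be a sample from $f_0=e^{\phi_0}\in\F$. Following the predictive approach of \cite{FHW}, Cui and Walker \cite{CW} draw $X_{N+1}$ from the nonparametric maximum likelihood estimate (NPMLE) $\hf_N$, refit, and continue to a horizon $M$. They display uncertainty by plotting the final densities of many independent runs. Their theory gives the convergence of a run under a compactness assumption. It leaves open whether the plotted cloud of curves contains $f_0$.

There are reasons for doubt. The predictive distributions do not form a martingale, and the drift from refitting accumulates along a run. There is no prior, so Bayes' formula is not available. Resampling from a shape-constrained NPMLE can be inconsistent \cite{SBW}, and adaptive credible sets in other models need a condition such as self-similarity in order to cover \cite{SVV}. Frequentist theory for martingale posteriors includes parametric asymptotics \cite{FY}, calibration for functionals \cite{FW,WFF} and contraction for a score-based scheme \cite{BW}. We know of no published coverage result for the posterior of \cite{CW}.

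To describe our results, put
\begin{gather*}
\tau(x)=\min\{F_0(x),1-F_0(x)\},\qquad \X=\{x:\tau(x)\ge N^{-1/3}\},\\
\Omega_u(x)=\sup\{|f(x)-f_0(x)|: f\in\F,\ H^2(f,f_0)\le u/N\},
\end{gather*}
where $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. The local modulus $\Omega_u(x)$ is the analogue of the benchmark of Cai, Low and Xia \cite{CLX} for confidence intervals at an individual convex function. We prove the following for large $N$.
\begin{enumerate}
\item Take $N^a$ draws, with $a>1/5$ and $M/N$ large, and widen their envelope by any fixed $\rho>1$. The band covers $f_0$ on $\X$ except with polynomially small probability, uniformly over $\F$. Its width at every $x\in\X$ is of order $\Omega_{\log N}(x)$ (Theorem~\ref{thm:band}).
\item Fix $\eps>0$. Let $\alpha$ be small, but at least a power of $1/N$, and let $M/N$ be large. Every $(1-\alpha)$-credible interval for $f_0(x)$, $x\in\X$, widened by $\rho$, has coverage at least $1-\alpha^{1-\eps}$. Where $\tau(x)\ge2N^{-1/3}$, the equal-tailed interval and the band have optimal width for their confidence levels, up to constants, at every $f_0$ (Theorem~\ref{thm:int}).
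\item If $a<1/5$, or if $M-N=o(N)$, the worst-case coverage of the band tends to zero for $\rho$ close to one (Theorem~\ref{thm:sharp}).
\item For $M=\infty$, unwidened equal-tailed intervals of any fixed level have coverage tending to zero at the Laplace mode (Theorem~\ref{thm:lap}).
\end{enumerate}

The proof has two main steps. First, the average of the past predictives is log-concave up to a second-order error. This allows the local drift to be summed over a whole run. Second, we replace Bayes' formula by a comparison with a run started from reweighted data. If the data have strayed from $f_0$ near $x$ at exponential cost $u$, the posterior returns to $f_0$ there with probability at least $e^{-(1+o(1))u}$. A log-concave density presents at most about $N^{1/5}$ such local problems, and this gives the exponent.

Section~\ref{sec:band} gives the algorithm and proves the coverage theorems. Section~\ref{sec:ill} treats specific densities, including those behind the two negative results, and compares the band with other methods. Section~\ref{sec:disc} concludes.

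\section{The martingale posterior band}\label{sec:band}

Capital letters denote the measure and the distribution function of a density. Let $P$ be a probability measure consisting of finitely many atoms, at least two, and let $\hf=e^{\hp}$ maximize $\int\log f\,dP$ over $\F$. We use the following results from \cite[Section 2]{DR}; see \cite[Section 2]{DSS} for unequal masses and for continuity. The maximizer is unique and is $L_1$-continuous in the masses of the atoms. The function $\hp$ is continuous and piecewise affine on the convex hull of the atoms, and equals $-\infty$ elsewhere. Its knots, among which we count the endpoints, are atoms. Further,
\begin{gather}
\int\Delta\,dP\le\int\Delta\,d\hF\quad\text{if $\hp+t\Delta$ is concave for some $t>0$},\label{eq:char}\\
P(-\infty,b)\le\hF(b)\le P(-\infty,b]\quad\text{at every knot $b$}.\label{eq:knot}
\end{gather}
Taking $\Delta=\log f-\hp$ gives
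\begin{equation}\label{eq:kl}
\KL(\hf\|f)\le\int\log(\hf/f)\,dP,\qquad f\in\F,
\end{equation}
with equality if $\log f$ is finite and affine between consecutive knots. For consecutive knots $a<b$ and $z\in[a,b]$, the choice $\Delta(y)=-\min\{(y-z)_+,b-z\}$ and \eqref{eq:knot} give
\begin{equation}\label{eq:hinge}
\int_{[z,b]}(y-z)\,d\hF(y)\le\int_{[z,b]}(y-z)\,dP(y).
\end{equation}

\subsection{Algorithm}

For an interval $I$, let $\rho*I$ be the closed interval with the same midpoint and $\rho$ times the length. The band is computed as follows.
\begin{enumerate}
\item Compute the NPMLE $\hf_N$ of $X_{1:N}$.
\item For $n=N+1,\dots,M$, draw $X_n$ from $\hf_{n-1}$ and compute the NPMLE $\hf_n$ of $X_{1:n}$.
\item Carry out step 2 independently $B$ times. Let $I_B(x)$ be the smallest interval containing the $B$ values of $\hf_M(x)$, and report $\rho*I_B(x)$.
\end{enumerate}
The sampler is that of \cite{CW}. We write $\Pi$ for the law of one run given $X_{1:N}$. Lemma~\ref{lem:global} allows us to include $M=\infty$.

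The proofs also use \emph{weighted samples}. These are distinct points $X_{1:N}$ with weights $w_i\in[1/2,2]$ summing to $N$. Later points receive weight one, and $\hf_n$ is the NPMLE of $P_n=n^{-1}\sum_{i\le n}w_i\delta_{X_i}$.

\subsection{Theory}

Constants $C,c>0$ are universal and may change from line to line. We always take $N$ larger than a threshold depending only on the parameters declared fixed. Terms $o(1)$ are uniform in everything else, and in particular in $f_0$. Put
\[
L=\log^3N,\qquad \eta=N^{-0.79},\qquad \eta_n=n^{-4/5}\log^2n,\qquad K=\{y:\tau(y)\ge e^{-L}\}.
\]
Then $\eta_N=o(\eta)$, and a sample from $f_0$ lies in the interval $K$ with probability at least $1-2Ne^{-L}$. For a signed measure $E$ and an interval $J$, let $\nu_E(J)$ be the supremum of $|E(I)|$ over intervals $I\subset J$. We use $H^2\le\KL$ and $|\sqrt{F(J)}-\sqrt{G(J)}|\le H(f,g)$ without comment.

For $f\in\F$, the function $1-F$ is log-concave and $f\circ F^{-1}$ is concave on $(0,1)$; see \cite[Proposition A.1]{Bob}. The second fact gives $F\{f\le t\max f\}\le t$. With $s(x)=\tau(x)/f_0(x)$, it also gives
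\begin{equation}\label{eq:geom}
|F_0(y)-F_0(x)|\le\frac{\tau(x)}2,\quad \frac12\le\frac{f_0(y)}{f_0(x)}\le\frac32,\quad|\phi_0'(y)|\le\frac3{s(x)}\qquad\text{if }|y-x|\le\frac{s(x)}3 .
\end{equation}

\subsubsection*{Preliminary bounds}

\begin{lemma}[Nearby log-concave densities]\label{lem:basic}
Let $f=e^\phi$ and $g=e^\psi$ belong to $\F$, and let $0<\zeta\le c$.
\begin{enumerate}
\item[(a)] Suppose $\psi$ is within $b$ of an affine function on $[y-t,y+3t]$, and $|F(I)/G(I)-1|\le b'\le1/2$ for its subintervals $I$ of length $t$. Then $|\phi(y)-\psi(y)|\le C(b+b')$.
\item[(b)] There is a universal $C_0$ such that $H^2(f,f_0)\le\zeta$ and $\tau(y)\ge C_0\zeta$ imply $|\phi(y)-\phi_0(y)|\le C(\zeta/\tau(y))^{1/3}$.
\item[(c)] A finite mixture of densities $f_i\in\F$ with $H^2(f_i,f_0)\le\zeta$ is within $C\zeta$ in $L_1$ of a member of $\F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each $I$ contains a point where $\phi-\psi\ge-2b'$ and a point where $\phi-\psi\le b'$. Subtract the affine function from $\phi$ and use concavity. For the lower bound, interpolate between points of the first kind in $[y-t,y]$ and $[y,y+t]$. For the upper bound, extrapolate from a point of the first kind in $[y+2t,y+3t]$ through one of the second kind in $[y,y+t]$.

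(b) Apply (a) and \eqref{eq:geom} with $g=f_0$ and $t=s(y)(\zeta/\tau(y))^{1/3}$.

(c) Let $\bar f=\sum\pi_if_i$. The function $\tilde g=\prod f_i^{\pi_i}$ is log-concave and $\tilde g\le\bar f$. On $\{\tau\ge C_0\zeta\}$, part (b) bounds $r_i=\log(f_i/f_0)$, so
\[
\bar f-\tilde g\le f_0\sum\pi_i(e^{r_i}-1-r_i)\le C\sum\pi_i(\sqrt{f_i}-\sqrt{f_0})^2 .
\]
The remaining set has $\bar F$-mass at most $C\zeta$. Now normalize $\tilde g$.
\end{proof}

\begin{lemma}[Global control of a run]\label{lem:global}
(a) For every weighted sample, $\hf_n$ converges in $H$ almost surely to some $\hf_\infty\in\F$. With probability at least $1-Ce^{-N^{1/5}}$, we have $H^2(\hf_n,\hf_{n'})\le C\eta_n$ for all $N\le n<n'\le\infty$.

(b) For a sample from $f_0$, we have $H^2(\hf_N,f_0)\le C\eta_N$ with probability at least $1-Ce^{-N^{1/5}}$.
\end{lemma}

\begin{proof}
Consider all $P$ whose atoms have mass at least $1/(4N)$, lie in $[-N,N]$, and span a length at least $1/N$. We construct a set $\mathcal N$ of nonnegative functions $q$, with $\int q\le1+3/N$ and $\log|\mathcal N|\le CN\eta_N$, such that each $P$ admits $f^*\in\F$ and $q\in\mathcal N$ with
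\begin{equation}\label{eq:sieve}
f^*\le q,\qquad \int\log(\hf/f^*)\,dP=\KL(\hf\|f^*)\le C\eta_N .
\end{equation}
Let $m=\max\hp$. By \eqref{eq:char}, $\int(m-\hp)\,dP=\int(m-\hp)\,d\hF\le1$. Hence $m-\hp\le4N$ on the support, and concavity gives $1/(2N)\le e^m\le CN^2$. The interval on which $\hp\ge m-10\log N$ and $|\hp'|\le N^{10}$ therefore omits $\hF$-mass at most $CN^{-7}$.

Cut this interval into $C\log N$ parts, on each of which either $|\hp'|\le1/N$, or $\hp'$ has one sign and varies by at most a factor of two. On each part, the length times the variation of $\hp'$ is at most $10\log N$. Cut each part into $CN^{1/5}$ pieces so as to reduce both factors by $N^{1/5}$. Linear interpolation at the cut points then has error at most $CN^{-2/5}\log N$ on the interval. Replacing each cut point by its neighbouring knots can only reduce the error.

Add the two extreme knots, and call the resulting interpolant $\hp-D$. Then $0\le D\le4N$ and $\int D^2d\hF\le C\eta_N$. For $f^*\propto\hf e^{-D}$, equality holds in \eqref{eq:kl}, and
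\[
\KL(\hf\|f^*)=\int D\,d\hF+\log\int e^{-D}d\hF\le\tfrac12\int D^2d\hF .
\]
To define $q$, take a grid of mesh $N^{-5}$ and set $q=N^3$ on the grid cells containing a knot of $\log f^*$. On each remaining stretch of the support $\log f^*$ is affine, and we round its two end values up to multiples of $1/N$. Set $q=0$ elsewhere. There are at most $CN^{1/5}\log N$ knots, and polynomially many choices for each cell and value. This proves \eqref{eq:sieve} and the bounds on $\mathcal N$.

(a) By affine equivariance, let the sample have range $[0,1]$. Write $\ell_n(f)=n\int\log f\,dP_n$, so that $\ell_n(\hf_n)\ge\ell_{n-1}(\hf_{n-1})+\log\hf_{n-1}(X_n)$. For $N\le n\le2N$, take the $f^*$ and $q$ belonging to $P_n$. By \eqref{eq:kl} and \eqref{eq:sieve},
\[
N\,\KL(\hf_N\|f^*)\le\ell_N(\hf_N)-\ell_N(f^*)\le CN\eta_N+\sum_{i=N+1}^n\log\frac{q(X_i)}{\hf_{i-1}(X_i)} .
\]
For fixed $q$, the exponential of the sum divided by $(1+3/N)^{n-N}$ is a nonnegative supermartingale. So, except with probability $e^{-N^{1/5}}$, the sum is at most $3+\log|\mathcal N|+N^{1/5}$ for all $q$ and all $n\le2N$. In that case $H^2(\hf_n,\hf_N)\le C\eta_N$. Apply this from each time $2^jN$ and sum over $j$. The Borel--Cantelli lemma gives convergence, as $\F$ is closed in $L_1$.

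(b) Let $f_0$ have median $0$ and $f_0(0)=1$. Then $f_0\le2$ and $\tau(y)\le e^{-2|y|}$, so \eqref{eq:sieve} applies to $P_N$ except with probability $e^{-N}$. It gives $\prod(q/f_0)^{1/2}(X_i)\ge e^{-CN\eta_N}$. By Markov's inequality, except with probability $e^{-N^{1/5}}$, this product is at most $e^{N^{1/5}}|\mathcal N|(\int\sqrt{qf_0})^N$ for every $q$. Hence $H^2(q,f_0)\le C\eta_N$. Since $H^2(q,f^*)\le3/N$, the claim follows.
\end{proof}

\subsubsection*{Local contraction}

A \emph{window at $x$} is a closed interval $W\ni x$ whose mass $p=F_0(W)$ lies in $[N^{-0.56},\tau(x)/2]$. Fix one. For $z\in\{0,F_0(x),1\}$ and integers $k$ with $2^k\ge L^{-3}$, let $J_{k,z}=\{y:|F_0(y)-z|\le2^kp\}$. Define
\begin{gather*}
\|E\|=\sup_{k,z}2^{-k/2-|k|/6}\nu_E(J_{k,z}),\qquad\|E\|_+=\sup_{k,z}2^{-k/2-|k|/12}\nu_E(J_{k,z}),\\
\theta_u=\sqrt{pu/N},\qquad\theta_{u,n}=\theta_u(N/n)^{1/200}.
\end{gather*}
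Then $\nu_E(W)\le\|E\|\le\|E\|_+\le L^2|E|(\mathbb R)$. Moreover,
\begin{equation}\label{eq:sizes}
L^2\eta\le\theta_{u,n}=o(p)\qquad(1\le u\le L,\ N\le n\le N^2).
\end{equation}

\begin{lemma}[Sampling noise]\label{lem:noise}
Let $Y_i$ have conditional density $q_i$ given the past. Let $Z_n=\sum_{i\le n}(\delta_{Y_i}-Q_i)$, stopped just before the first $i$ with $H^2(q_i,f_0)>\eta$.
\begin{enumerate}
\item[(a)] If $F_0(J)\ge\eta$, $n\ge N$ and $1\le t\le L^2$, then $\max_{n'\le n}\nu_{Z_{n'}}(J)\le C(\sqrt{nF_0(J)t}+n\eta)$ with probability at least $1-e^{-t}$.
\item[(b)] If $1\le u\le L$, then with probability at least $1-e^{-u}/2$ we have $\max_{n'\le n}\|Z_{n'}\|_+\le Cn\theta_{u,n}$ for all $N\le n\le N^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Split $J$ into $2^j$ intervals of equal $F_0$-mass, for $j=0,1,\dots$, until the mass lies in $[\eta,2\eta)$. Each interval $I$ at level $j$ has $Q_i(I)\le4F_0(I)$. Put $t_j=t+2j+2$. By Freedman's inequality \cite{Fr}, we have $\max_{n'\le n}|Z_{n'}(I)|\le C(\sqrt{nF_0(I)t_j}+t_j)$ except with probability $2e^{-t_j}$. Any subinterval of $J$ consists of at most two such intervals per level, and two fragments of intervals $I$ at the last level. A fragment contributes at most $|Z_{n'}(I)|+8n\eta$. Sum over the levels, noting that $\sum t_j\le n\eta$.

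(b) Apply (a) to $J_{k,z}$ with $n=2^jN$ and $t=u+|k|+j+C$, and use \eqref{eq:sizes}. Only $2^kp\le2$ needs to be considered.
\end{proof}

The next lemma is a local inequality of Marshall type. The global inequality fails for the log-concave NPMLE \cite{DR}, and a version for a subclass of $\F$ appears in \cite{KGS}. As in those papers, we argue on one affine piece at a time.

\begin{lemma}[Local error of one refit]\label{lem:marshall}
Let the atoms of $P$ lie in $K$ and have mass at most $2/N$, and let $H^2(\hf,f_0)\le\eta$. If $g\in\F$ and $\|P-G\|\le\theta$, where $1/N\le\theta\le cp$, then $\nu_{\hF-G}(W)\le C\theta$.
\end{lemma}

\begin{proof}
Put $E=P-G$ and $\Lambda(m)=\max(1,m/p)^{2/3}$. We have $\hF(W)\le3p$. Since $F_0(J)\le2\hF(J)+2\eta$,
\begin{equation}\label{eq:meet}
\nu_E(J)\le C\theta\Lambda(\hF(J))\quad\text{for every interval $J$ meeting $W$}.
\end{equation}
By \eqref{eq:knot}, $|\hF-G|(I)$ here meaning $|\hF(I)-G(I)|$, is at most $|E(I)|+4/N$ when the ends of $I$ are knots. It is therefore enough to prove $\int_{W\cap[a,b]}|\hf-g|\le C\theta$ for consecutive knots $a<b$ such that $[a,b]$ meets $W$.

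On $[a,b]$ the function $r=\log g-\hp$ is concave. So $\{r<0\}$ splits into at most two intervals. One ends at $b$, with $r$ nonincreasing on it, and the other starts at $a$, with $r$ nondecreasing on it. They are symmetric, and we treat the first.

\emph{Step 1.} Suppose $r$ is negative and nonincreasing on $(z,b]$, and let $J=[z,b]$. We claim that
\begin{equation}\label{eq:neg}
\int_J(\hf-g)\le C\nu_E(J)+C\theta\Lambda(\hF(J)).
\end{equation}
Let $\mu$ be the mean of $y-z$ under $\hF$ conditioned on $J$. Since $1-e^r$ is nondecreasing, Chebyshev's association inequality and \eqref{eq:hinge} give
\[
\mu\int_J(\hf-g)\le\int_J(y-z)(\hf-g)\le\int_z^bE([y,b])\,dy .
\]
Let $-\lambda$ be the slope of $\hp$ on $[a,b]$. If $\lambda(b-z)\le1$, then $\mu\ge c(b-z)$ and \eqref{eq:neg} follows. Otherwise $\mu\ge c/\lambda$, and $1-\hF(y)\le\hf(y)/\lambda\le2\hF(J)e^{-\lambda(y-z)}$ on $J$. The intervals $J_{k,1}$ then give
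\[
|E([y,b])|\le C\theta\{\Lambda(\hF(J))e^{-\lambda(y-z)/3}+1/L\}.
\]
Thus \eqref{eq:neg} follows once we show $\lambda(b-a)\le3L$. We have $1-\hF(a+3/\lambda)\le e^{-3}(1-\hF(a))$ and $1-F_0(a)\ge\tau(x)/2\gg\eta$. Hence $1-F_0(a+3/\lambda)\le e^{-1}(1-F_0(a))$. If $b\ge a+3/\lambda$, log-concavity of $1-F_0$ gives $1-F_0(b)\le e^{-\lambda(b-a)/3}$. The bound follows since $b\in K$.

\emph{Step 2.} Let $I$ be the part of $W$ in the negative interval ending at $b$, and let $J=[\inf I,b]$. Monotonicity of $r$, \eqref{eq:meet} and \eqref{eq:neg} give
\[
\int_I(\hf-g)\le\frac{\hF(I)}{\hF(J)}\int_J(\hf-g)\le C\theta .
\]
Hence $\int_{W\cap[a,b]}(\hf-g)_+\le C\theta$.

\emph{Step 3.} Let $m=\hF([a,b])$. By \eqref{eq:knot}, \eqref{eq:meet} and \eqref{eq:neg},
\[
\int_a^b|\hf-g|\le2\int_a^b(\hf-g)_++|E([a,b])|+4/N\le C\theta\Lambda(m).
\]
This suffices if $m\le p$. Otherwise $\beta=\theta\Lambda(m)/m\le\theta/p$ is small. By reflection assume $\lambda\ge0$, and put $l=\min(b-a,1/\lambda)$. Each fifth of $[a,a+l]$ has $\hF$-mass at least $cm$, and so contains a point with $|r|\le C\beta$. Extrapolation from the first, third and last fifths gives $r(y)\le C\beta(1+(y-a)/l)$ on $[a,b]$. Hence $(e^r-1)_+\le C\beta e^{(y-a)/(4l)}$. By H\"older's inequality,
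\[
\int_{W\cap[a,b]}(g-\hf)_+\le C\beta\,\hF(W)^{2/3}\Big(\int_a^be^{3(y-a)/(4l)}d\hF\Big)^{1/3}\le C\beta p^{2/3}m^{1/3}=C\theta.\qedhere
\]
\end{proof}

\begin{lemma}[Local contraction]\label{lem:contract}
Take a weighted sample in $K$ with $H^2(\hf_N,f_0)\le\eta/4$. Let $g\in\F$ satisfy $H^2(g,f_0)\le\eta$ and $\|P_N-G\|\le\theta_u$, where $1\le u\le L$. With probability at least $1-e^{-u}$, for all $N\le n\le N^2$ and $n\le n'\le\infty$,
\[
H^2(\hf_{n'},f_0)\le\eta/2,\qquad\nu_{\hF_{n'}-G}(W)\le C\theta_u,\qquad\nu_{\hF_{n'}-\hF_n}(W)+\nu_{\hF_n-P_n}(W)\le C\theta_{u,n}.
\]
\end{lemma}

\begin{proof}
Work on the events of Lemmas \ref{lem:global}(a) and \ref{lem:noise}(b). The first bound is immediate. Let $\bar F_n=n^{-1}(NG+\sum_{i=N}^{n-1}\hF_i)$. Then
\[
P_n-\bar F_n=\frac Nn(P_N-G)+\frac1n\sum_{i=N+1}^n(\delta_{X_i}-\hF_{i-1}),
\]
so $\|P_n-\bar F_n\|\le C\theta_{u,n}$. By Lemma~\ref{lem:basic}(c), $\bar f_n$ is within $C\eta$ in $L_1$ of a member of $\F$. Applying Lemma~\ref{lem:marshall} to that member and using \eqref{eq:sizes}, we obtain $\nu_{\hF_n-\bar F_n}(W)\le C\theta_{u,n}$. Now
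\[
\bar F_N=G,\qquad \bar F_{n+1}-\bar F_n=\frac{\hF_n-\bar F_n}{n+1},\qquad\sum_{i\ge n}\frac{\theta_{u,i}}{i+1}\le C\theta_{u,n}.
\]
This proves the claims for $n'\le N^2$. For larger $n'$, Lemma~\ref{lem:global}(a) gives $\int|\hf_{n'}-\hf_{N^2}|\le CN^{-4/5}\log N\le\eta$.
\end{proof}

\subsubsection*{A lower bound on posterior mass}

Fix $\gamma\in(0,1)$. Take a uniform grid on $(0,1)$ with mesh in $[\gamma p/2,\gamma p]$, keep the points within $2p/\gamma$ of $\{0,F_0(x),1\}$, and cut $\mathbb R$ at the corresponding $F_0$-quantiles. This gives at most $k_\gamma=C\gamma^{-2}$ \emph{cells} $U$, each of mass at least $\gamma p/2$. A cell meeting some $J_{k,z}$ with $2^k\le1/\gamma$ has mass at most $\gamma p$.

\begin{definition}[Fit]
An unweighted sample \emph{fits $g\in\F$ at level $u$} if it lies in $K$, if $H^2(\hf_N,f_0)\le\eta/8$ and $H^2(g,f_0)\le\eta$, and if
\[
\|P_N-G\|_+\le\theta_u,\qquad\nu_{P_N-G}(U)\le\sqrt{F_0(U)u/N}\quad\text{for every cell }U.
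\]
We write $\chi_g^2=\sum_U\{P_N(U)-G(U)\}^2/F_0(U)$. A sample that fits has $N\chi_g^2\le k_\gamma u$.
\end{definition}

The next lemma is the central step. The constant $1/2$ in its exponent is what leads to the threshold $1/5$.

\begin{lemma}[Posterior mass near a density that fits]\label{lem:mass}
Fix $\delta\in(0,1)$. There are $\gamma$, $u_0$ and an integer $T$, depending only on $\delta$, with the following property. If the sample fits $g$ at level $u\in[u_0,\log^2N]$, then
\[
\Pi\Big(\sup_{TN\le n\le\infty}\nu_{\hF_n-G}(W)\le\delta\theta_u\Big)\ge\exp\big(-\tfrac12N\chi_g^2-\delta u\big).
\]
\end{lemma}

\begin{proof}
We choose $\gamma$ small, then $T$ large, and then $u_0$ large.

\emph{Step 1: reweighting.} Let $E=P_N-G$ and $S=\{\tau\ge N^{-2/3}\}$. Since $N^{-2/3}=o(p)$, the fit gives $P_N(U\cap S)=(1+o(1))F_0(U)$. Define $v=-E(U)/P_N(U\cap S)$ on $U\cap S$, and $v=0$ off $S$. Then
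\begin{equation}\label{eq:v}
|v|\le2\sqrt{\frac u{NF_0(U)}}=o(1)\ \text{ on }U,\qquad\int v\,dP_N=0,\qquad\int v^2f_0=(1+o(1))\chi_g^2 .
\end{equation}
For $t\in[0,1]$, a superscript $t$ refers to the weights $1+tv(X_i)$, $i\le N$.

The measure $E'=P_N^1-G$ gives every cell mass zero, so only the two partial cells of an interval contribute to it. If $\gamma\le2^k\le1/\gamma$, this gives $\nu_{E'}(J_{k,z})\le4\sqrt\gamma\,\theta_u$. For the other $k$, the fit gives
\[
P_N(U\cap S\cap J_{k,z})\le C\min\{F_0(U),2^kp\}\le C\sqrt{F_0(U)2^kp}.
\]
With \eqref{eq:v}, this yields $\nu_{E'}(J_{k,z})\le C2^{k/2+|k|/12}\theta_u$. Together,
\begin{equation}\label{eq:resid}
\|P_N^1-G\|\le C\gamma^{1/12}\theta_u=\theta_{u'},\qquad u'=C^2\gamma^{1/6}u .
\end{equation}

\emph{Step 2: the cost of one prediction.} Append the same points $X_{N+1:n}$ to all the weighted samples. Suppose that $\hf_n^t$ and $\hf_n^{t'}$ are both within $\eta$ of $f_0$ in $H^2$, and let $\Delta=\hp_n^t-\hp_n^{t'}$. Two applications of \eqref{eq:kl} give
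\begin{equation}\label{eq:mono}
\KL(\hf_n^t\|\hf_n^{t'})+\KL(\hf_n^{t'}\|\hf_n^t)\le\int\Delta\,d(P_n^t-P_n^{t'})\le\frac Nn\Big|\int v\Delta\,dP_N\Big| .
\end{equation}

By Lemma~\ref{lem:basic}(b), both log-densities and $\log g$ are within $N^{-0.04}$ of $\phi_0$ on $\{\tau\ge N^{-2/3}/2\}$. Let $y\in S$. By \eqref{eq:geom} and concavity, $\Delta'$ has variation at most $C/s(y)$ on $[y-s(y)/6,y+s(y)/6]$. On any subinterval, $\int|\Delta'|$ is at most $2\sup|\Delta|$ plus the length times the variation of $\Delta'$. Using $\lceil N^{0.02}\rceil$ equal subintervals, we find that $\Delta$ has variation at most $CN^{-0.02}$ on this interval. At most $C\log N$ such intervals cover $S$, so the supremum of $|\Delta|$ plus the variation of $\Delta$ on $S$ is at most $N^{-0.01}$.

Integration by parts on each $U\cap S$ now gives $|\int v\Delta\,dE|\le Ck_\gamma N^{-0.01}u/N=o(1/N)$. With $d^2=\int_S\Delta^2f_0$, it follows that
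\[
\Big|\int v\Delta\,dP_N\Big|\le(1+o(1))\chi_gd+o(1/N).
\]
Also $\KL(\hf_n^{t'}\|\hf_n^t)=\int(e^\Delta-1-\Delta)\hf_n^{t'}\ge(1/2-o(1))d^2$, since the integrand is nonnegative. Insert both bounds in \eqref{eq:mono} and maximize over $d$ to obtain
\begin{equation}\label{eq:cost}
\KL(\hf_n^t\|\hf_n^{t'})\le(1+o(1))\frac{N^2\chi_g^2}{2n^2}+o(1/N).
\end{equation}
The right side is $o(\eta)$, and $\hf_n^t$ is continuous in $t$. So if $H^2(\hf_n^t,f_0)\le\eta/2$ for one $t$, this distance cannot reach $\eta$ for any other. In that case \eqref{eq:cost} holds for all $t,t'$.

\emph{Step 3: change of measure.} Step 2 with $n=N$ gives $H^2(\hf_N^1,f_0)\le\eta/4$. By \eqref{eq:resid}, Lemma~\ref{lem:contract} applies to the reweighted sample at level $u'$.

Let $Q$ be the law of $X_{N+1:TN}$ which predicts with $\hf_n^1$ until $H^2(\hf_n^1,f_0)$ first exceeds $\eta/2$, and with $\hf_n=\hf_n^0$ from then on. The chain rule and \eqref{eq:cost} give
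\[
\KL(Q\|\Pi)\le(1+o(1))\tfrac12N\chi_g^2+o(1),
\]
where $\Pi$ is restricted to the same coordinates. With $Q$-probability at least $1-e^{-u'}$, the distance stays at most $\eta/2$ through time $TN$ and $\nu_{\hF^1_{TN}-G}(W)\le C\gamma^{1/12}\theta_u$. In that case \eqref{eq:cost} also gives
\[
\nu_{\hF^1_{TN}-\hF_{TN}}(W)\le C\sqrt p\,H(\hf^1_{TN},\hf_{TN})\le C(\sqrt{k_\gamma}/T+o(1))\theta_u .
\]
For small $\gamma$ and large $T$, the event $\mathcal A=\{\nu_{\hF_{TN}-G}(W)\le\delta\theta_u/2\}$ therefore has $Q(\mathcal A)\ge1-e^{-u'}$. The data processing inequality and $N\chi_g^2\le k_\gamma u$ give, for large $u_0$,
\[
-\log\Pi(\mathcal A)\le\frac{\KL(Q\|\Pi)+\log2}{Q(\mathcal A)}\le\tfrac12N\chi_g^2+\tfrac12\delta u .
\]

Finally, apply Lemma~\ref{lem:contract} to the unweighted sample at level $(k_\gamma+2)u$. For large $T$, we have $\sup_{n\ge TN}\nu_{\hF_n-\hF_{TN}}(W)\le\delta\theta_u/2$ outside an event of probability $e^{-(k_\gamma+2)u}\le\Pi(\mathcal A)/2$. The factor $1/2$ is absorbed by enlarging $u_0$.
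\end{proof}

\subsubsection*{Coverage}

We choose the window by balancing a second difference against the noise, as in \cite{CLX}. Let $x\in\X$ and $1\le u\le\log^2N$. Use affine coordinates in which $x=0$, $s(x)=1$ and $1-F_0(0)=\tau(x)=:\tau$, so that $f_0(0)=\tau$. Put
\begin{gather*}
\kappa(t)=\phi_0(0)-\tfrac12\{\phi_0(t)+\phi_0(-t)\},\qquad\sigma=\sqrt{u/(N\tau)},\\
h=\max\{t\le1/12:\kappa(t)\sqrt t\le\sigma\},\qquad\omega=\sigma/\sqrt h,\qquad W=[-h,h],\qquad V=[-h/12,h/12].
\end{gather*}
By \eqref{eq:geom}, $\kappa(t)\le3t$ and $\tau h\le p\le3\tau h$. Hence $h\ge c\sigma^{2/3}$ and $p\ge cN^{-5/9}$, so $W$ is a window. Also $\theta_u/p\asymp\omega=o(1)$, and $\phi_0$ is within $2\kappa(h)\le2\omega$ of its chord on $W$.

\begin{lemma}[Windows and the local modulus]\label{lem:window}
\leavevmode
\begin{enumerate}
\item[(a)] Fix $\delta>0$. Let $f,g\in\F$, with $|\log g-\phi_0|\le C\omega$ on $W$ and $\nu_{F-G}(W)\le\delta\theta_u$. Then $|\log(f/g)|\le C(\delta+\sqrt\delta)\omega$ on $[-h/2,h/2]$.
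\item[(b)] For $0<\lambda\le1$ there is $f_1=e^{\phi_1}\in\F$ with $|\phi_1-\phi_0|\le C\omega$ on $W$, $|\phi_1-\phi_0|\ge c\lambda\omega$ on $V$, and $\int(f_1-f_0)^2/\min(f_0,f_1)\le C\lambda^2u/N$.
\item[(c)] $\Omega_u(y)\asymp f_0(x)\omega$ for $y\in V$.
\item[(d)] At most $CN^{1/5}\log^2N$ of the intervals $V$ suffice to cover $\X$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The difference between $\log g$ and the chord of $\phi_0$ is concave and bounded by $C\omega$ on $W$. So it is $C\omega/h$-Lipschitz on $[-3h/4,3h/4]$. Apply Lemma~\ref{lem:basic}(a) with $t=\min(1,\sqrt\delta)h/12$, $b=C\omega t/h$ and $b'=C\delta\omega h/t$.

(b) We take $f_1\propto f_0e^{-\lambda D}$ with $D\ge0$, and write $\bar D=\int Df_0$. If $h<1/12$, then $\kappa(h)=\omega$. Let $D$ be $\phi_0$ minus its chord on $W$, and zero elsewhere. Then $D\ge11\omega/12$ on $V$, while $\bar D\le2\omega p\le\omega/4$.

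If $h=1/12$, consider $D(y)=\sigma(y-z)_+$ for $z=-h$ and $z=0$. The two values of $D(0)-\bar D$ differ by at least $\sigma hF_0(-h)\ge7\sigma h/16$. For one choice, therefore, $|D-\bar D|\ge c\omega$ on $V$.

In both cases $f_1\in\F$ and $\int D^2e^{2D}f_0\le C\sigma^2\tau=Cu/N$; in the second case use $1-F_0(y)\le\tau e^{-y}$ for $y\ge0$. The claims follow from $|\phi_1-\phi_0|\le\lambda(D+\bar D)$ and $\phi_1-\phi_0=-\lambda(D-\bar D)+O(\lambda^2u/N)$.

(c) If $H^2(f,f_0)\le u/N$, then $\nu_{F-F_0}(W)\le C\theta_u$, so (a) gives the upper bound. Part (b) with a small constant $\lambda$ gives the lower bound.

(d) Classify the points of $\X$ by their side of the median, the dyadic size of $\tau(x)$, and the integer $l$ with $2^{-l-1}<h\le2^{-l}$. There are at most $C\log^2N$ classes. By concavity of $f_0\circ F_0^{-1}$, the quantities $s$ and $\sigma$ vary by bounded factors within a class. In the original coordinates the class has diameter at most $Cs$, and $|\phi_0'|\le C/s$ on its windows.

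Choose a maximal $c2^{-l}s$-separated subset of the class. It has at most $C2^l$ points, its intervals $V$ cover the class, and its windows have bounded overlap. If $l\ge4$, then $\kappa(h)=\omega$, so $\phi_0'$ drops by at least $c\sigma2^{3l/2}/s$ across each window. There are then at most $C\sigma^{-1}2^{-3l/2}$ points. The smaller of the two bounds is at most $C\sigma^{-2/5}\le CN^{1/5}$.
\end{proof}

\begin{lemma}[The posterior near one point]\label{lem:local}
Fix $\eps,\xi\in(0,1)$ and $A\ge1$. There are $c_\eps>0$, $T$ and $u_0$ such that the following holds for $x\in\X$ and $u_0\le u\le A\log N$. With probability at least $1-e^{-(1-\eps)u}$ over the data:
\begin{enumerate}
\item[(i)] for $TN\le M\le\infty$, each of the events
\[
\{|\hf_M-f_0|\le\xi c_\eps\Omega_u\text{ on }V\},\qquad\{|\hf_M-f_0|\ge c_\eps\Omega_u\text{ on }V\}
\]
has posterior probability at least $e^{-(1-\eps/4)u}$;
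\item[(ii)] for $N\le M\le\infty$, $\Pi(|\hf_M-f_0|\le C\Omega_u\text{ on }V)\ge1-e^{-2u}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $f_1$ from Lemma~\ref{lem:window}(b), and the cells belonging to a number $\delta$ in Lemma~\ref{lem:mass}. Both $\lambda$ and $\delta$ are chosen below. By Cauchy--Schwarz,
\[
\nu_{F_1-F_0}(J)\le C\lambda\sqrt{F_0(J)u/N},\qquad\chi_{f_1}\le\chi_{f_0}+C\lambda\sqrt{u/N}.
\]
Let $u\ge\log k_\gamma$. By Lemmas \ref{lem:global}(b) and \ref{lem:noise}, the data fit both $f_0$ and $f_1$ at level $C_1u$, except with probability $2e^{-u}$. Here $C_1\ge2$ is universal. Lemmas \ref{lem:contract} and \ref{lem:window} now give (ii).

Next, $\chi_{f_0}$ is the supremum of $\int q\,d(P_N-F_0)$ over functions $q$ that are constant on cells and have $\int q^2f_0=1$. Such functions are bounded by $N^{0.3}$. Bernstein's inequality gives
\[
\PP\Big(\sqrt N\int q\,d(P_N-F_0)>z\Big)\le e^{-(1-o(1))z^2/2},\qquad 0\le z\le\log N .
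\]
These functions form a sphere in dimension at most $k_\gamma$. A $\beta$-net of it has at most $(3/\beta)^{k_\gamma}$ points, and the maximum over the net is at least $(1-\beta)\chi_{f_0}$. Taking $\beta$ small, we have $N\chi_{f_0}^2/2\le(1-\eps/2)u$ except with probability $C_{\gamma,\eps}e^{-(1-3\eps/4)u}$. For large $u_0$, the exceptional probabilities add up to at most $e^{-(1-\eps)u}$.

Choose $\lambda$, depending only on $\eps$, so that $N\chi_{f_1}^2/2\le(1-\eps/3)u$ as well. Let $\delta\le\eps/(12C_1)$. For each $g\in\{f_0,f_1\}$, Lemmas \ref{lem:mass} and \ref{lem:window}(a) show that $|\log(\hf_M/g)|\le C\sqrt\delta\,\omega$ on $V$ with posterior probability at least $e^{-(1-\eps/4)u}$. Take $c_\eps=c\lambda$, and make $\sqrt\delta$ small compared with $\xi\lambda$. Then (i) follows from Lemma~\ref{lem:window}(b) and (c).
\end{proof}

From now on take $\xi=(\rho-1)/(\rho+1)$. Suppose that $y\in V$ and that an interval $I$ contains a value $\hf_M(y)$ from each of the two events in (i). Then $I$ has length at least $(1-\xi)c_\eps\Omega_u(y)$, and its distance from $f_0(y)$ is at most $\xi c_\eps\Omega_u(y)$. Since $\xi=(\rho-1)(1-\xi)/2$,
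\begin{equation}\label{eq:cover}
f_0(y)\in\rho*I .
\end{equation}

\begin{theorem}[Honest and locally adaptive band]\label{thm:band}
Fix $\rho>1$, $\eps\in(0,1)$ and $A\ge1$. There are $T$, $N_0$ and $c'>0$, depending only on these, with the following property. Let $N\ge N_0$, $TN\le M\le\infty$ and $N^{1/5}\le B\le N^A$. For every $f_0\in\F$, with probability at least $1-N^{1/5}B^{\eps-1}$ over the data and the draws,
\[
f_0(x)\in\rho*I_B(x)\quad\text{and}\quad c'\,\Omega_{\log B}(x)\le|I_B(x)|\le C\,\Omega_{\log B}(x)\qquad\text{for all }x\in\X .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:local} with $u=\log B$, and with $\eps/2$ in place of $\eps$, to each interval $V$ of Lemma~\ref{lem:window}(d). Except with probability
\[
B^{\eps/2-1}+2\exp(-B^{\eps/8})+B^{-1},
\]
each event in (i) occurs for some draw, and the event in (ii) occurs for every draw. The claims then hold on $V$ by \eqref{eq:cover}. Sum over the at most $CN^{1/5}\log^2N$ intervals.
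\end{proof}

For $B=\lceil N^a\rceil$ with $a>1/5$, a small $\eps$ makes the error probability a negative power of $N$. The set $\X$ is unknown, but it contains $\{x:2N^{-1/3}\le P_N(-\infty,x]\le1-2N^{-1/3}\}$ except with probability $2e^{-2N^{1/3}}$, by the Dvoretzky--Kiefer--Wolfowitz inequality.

\begin{theorem}[Credible intervals and optimality]\label{thm:int}
Fix $\rho>1$, $\eps\in(0,1)$ and $A\ge1$. There are $T$, $N_0$ and $\alpha_0>0$ with the following property. Let $N\ge N_0$, $TN\le M\le\infty$, $N^{-A}\le\alpha\le\alpha_0$, $u=\log(1/\alpha)$, $f_0\in\F$ and $x\in\X$.
\begin{enumerate}
\item[(a)] With probability at least $1-\alpha^{1-\eps}$, every bounded interval $I$ with $\Pi(\hf_M(x)\in I)\ge1-\alpha$ satisfies $f_0(x)\in\rho*I$, and the equal-tailed one has length at most $C\Omega_u(x)$.
\item[(b)] Suppose $\tau(x)\ge2N^{-1/3}$. Let $I$ be any interval estimator, possibly randomized, that misses $f(x)$ with probability at most $\alpha$ under every $f\in\F$ with $\min\{F(x),1-F(x)\}\ge N^{-1/3}$. Then, under $f_0$, we have $|I|\ge c\,\Omega_u(x)$ with probability at least $1-2\alpha^{1/4}$.
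\end{enumerate}
\end{theorem}

\begin{proof}
(a) The two events in Lemma~\ref{lem:local}(i) have posterior probability greater than $\alpha$, so \eqref{eq:cover} applies. The length bound follows from (ii), as $e^{-2u}<\alpha/2$.

(b) This is the usual two-point argument. In Lemma~\ref{lem:window}(b), take $\lambda$ to be a constant so small that $\int f_0^2/f_1\le1+u/(2N)$. The density $f_1$ satisfies the condition at $x$. By Cauchy--Schwarz, $\PP_{f_0}(f_1(x)\notin I)\le(\alpha e^{u/2})^{1/2}=\alpha^{1/4}$. So $I$ contains both $f_0(x)$ and $f_1(x)$ with the stated probability.
\end{proof}

By Lemma~\ref{lem:window}(b) and (c), multiplying $u$ by a constant changes $\Omega_u$ by at most a constant factor. Part (b) therefore shows that the band of Theorem~\ref{thm:band} has width of optimal order among bands with polynomially small error probability. This holds at every $f_0$, wherever $\tau(x)\ge2N^{-1/3}$.

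\section{Illustrations}\label{sec:ill}

\subsection{Normal, exponential and Laplace densities}

These are three of the models simulated in \cite{CW}. Fix a point in the interior of the support and let $B=\lceil N^a\rceil$, $a>1/5$. For the normal density $\kappa(t)\asymp t^2$, and the band has width of order $(\log N/N)^{2/5}$. For the exponential density, and for the Laplace density away from its mode, $\kappa$ vanishes near zero and the order is $(\log N/N)^{1/2}$. At the Laplace mode $\kappa(t)=t$ and the order is $(\log N/N)^{1/3}$. The algorithm is the same in each case.

\subsection{Too few draws, or too short a run}

A piecewise log-affine approximation of the normal density shows that the exponent $1/5$ cannot be lowered. It also shows the effect of the horizon.

\begin{theorem}[Sharpness of the exponent]\label{thm:sharp}
Fix $a\in(0,1/5)$ and $A\ge1$. There are $\rho>1$ and densities $f_0=f_{0,N}\in\F$ with the following property. If $B\le N^A$, $N\le M\le\infty$ and
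\[
(1-N/M)\log B\le a\log N,
\]
then $\PP\big(f_0(x)\in\rho*I_B(x)\text{ for all }x\in\X\big)\to0$.
\end{theorem}

\begin{proof}
Choose $a<a_1<a_2<a_3<1/5$ and let $R=\lceil N^{a_3}\rceil$. Up to a constant, let $\phi_0$ be the linear interpolant of $-y^2/2$ on $\mathbb Z/R$. Each of its $R$ pieces $J$ in $[0,1]$ has $F_0(J)\asymp1/R$. Let $x_J$ be the $F_0$-barycentre of $J$, and put $d_i=\sqrt{2a_iF_0(J)\log N/N}$. The assertions below hold with probability tending to one, for all $B$ runs at once.

\emph{Step 1: some piece is overfull.} Binomial moderate deviations give $\PP(P_N(J)\ge F_0(J)+d_2)=N^{-a_2+o(1)}$. For multinomial counts, the probability that all lie below given levels is at most the product of the individual probabilities \cite{Mal}. Hence $P_N(J)\ge F_0(J)+d_2$ for some piece. Select such a $J$ using the data.

\emph{Step 2: its mass has negligible drift.} Let $t=1/(RL^2)$. At each kink $z\in[0,1]$, apply Lemmas \ref{lem:global}, \ref{lem:noise} and \ref{lem:contract} with $W=[z-t,z+t]$, $g=f_0$ and level $L$. Here $\theta_L\asymp(RLN)^{-1/2}=o(d_1)$.

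If $\hp_n$ were affine on $W$, the slope of $\hp_n-\phi_0$ would jump by $1/R$ at $z$. This difference would then have one sign and size at least $ct/R$ on an interval of length $t/4$. So $\nu_{\hF_n-F_0}(W)\ge ct^2/R\gg\theta_L$, contrary to Lemma~\ref{lem:contract}. Thus $\hp_n$ has a knot in every such window. By \eqref{eq:knot} and Lemma~\ref{lem:contract}, $|\hF_n(J)-P_n(J)|\le C\theta_{L,n}$ for $N\le n\le N^2$.

Sum the identity $P_n-P_{n-1}=(\delta_{X_n}-P_{n-1})/n$, and use Lemma~\ref{lem:global}(a) after time $N^2$. This gives
\[
\hF_M(J)=P_N(J)+\sum_{n=N+1}^{\min(M,N^2)}\frac{1_J(X_n)-\hF_{n-1}(J)}n+o(d_1).
\]

\emph{Step 3: every draw is too high.} Let $\beta=\max(1-N/M,a/A)$, so that $B\le N^{a/\beta}$. Stop the last sum when $H^2(\hf_n,f_0)$ exceeds $\eta$. It is a martingale with increments at most $1/N$ and predictable variance at most $(1+o(1))\beta F_0(J)/N$. By Freedman's inequality, it falls below $-d_1$ with probability at most $N^{-(a_1-o(1))/\beta}=o(1/B)$. So every draw satisfies
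\[
\hF_M(J)/F_0(J)-1\ge2c_a\sqrt{R\log N/N}
\]
for some $c_a>0$. On $J$, the function $r=\hp_M-\phi_0$ is concave, and $|r|\le C\eta^{1/3}$ by Lemma~\ref{lem:basic}(b). Jensen's inequality gives
\[
r(x_J)\ge\frac{\int_Jr\,dF_0}{F_0(J)}\ge\frac{\hF_M(J)}{F_0(J)}-1-C\eta^{2/3}\ge c_a\sqrt{R\log N/N}.
\]

Finally, apply Lemma~\ref{lem:local}(ii) at all $R$ barycentres, with $u=A\log N$ and $\eps=1/2$. At these points $h\ge c/R$, so $|I_B(x_J)|\le C\sqrt{AR\log N/N}$. If $\rho-1$ is small enough in terms of $a$ and $A$, then $\rho*I_B(x_J)$ lies above $f_0(x_J)$.
\end{proof}

If $M-N=o(N)$, the condition of the theorem holds for any polynomial number of draws. So the horizon has to be set relative to $N$, even though consecutive fits are already close at the start of a run.

\subsection{The Laplace mode without widening}

\begin{theorem}[Zero coverage at a kink]\label{thm:lap}
Let $f_0(y)=e^{-|y|}/2$. Then $\Pi(\hf_\infty(0)\ge f_0(0))\to0$ in probability. Consequently, for $M=\infty$, the equal-tailed credible interval for $f_0(0)$ of any fixed level has coverage tending to zero.
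\end{theorem}

\begin{proof}
Let $\PP$ be the joint law of the data and one run, and let $\mathcal E=\{\hf_\infty(0)\ge f_0(0)\}$. We show that $\PP(\mathcal E)\to0$. By Lemma~\ref{lem:local}(ii), $\hp_\infty-\phi_0=O_\PP(N^{-1/2})$ at $\pm1$ and $\pm2$. This difference is concave on each half-line, so
\begin{equation}\label{eq:sharpkink}
1_{\mathcal E}\sup_{[-1,1]}|\hp_\infty-\phi_0|=O_\PP(N^{-1/2}).
\end{equation}

Fix a small constant $c_1$, then a small $\delta$, and then a large $u$ to which Lemma~\ref{lem:mass} applies. Fix $j\ge0$ and regard $X_{1:n}$, $n=100^jN$, as the sample. Form $\eta$, the window at $0$ and the other local quantities with $n$ in place of $N$. Then $h=\omega=h_j:=(2u/n)^{1/3}$, $p\asymp h$ and $\theta_u\asymp h^2$.

By Lemmas \ref{lem:global} and \ref{lem:basic}(c), with probability tending to one, the mixture $n^{-1}(Nf_0+\sum_{i=N}^{n-1}\hf_i)$ is within $C\eta_N$ in $L_1$ of its normalized geometric mean $g_*\in\F$. Apply Lemma~\ref{lem:noise} to the whole sequence $X_{1:n}$, and Lemma~\ref{lem:contract} from time $n$ on. Except with probability $\beta(u)+o(1)$, the sample fits $g_*$ at level $\delta^2u$ and $\nu_{\hF_\infty-G_*}(W)\le C\delta\theta_u$. Here $\beta(u)$ does not depend on $j$, and $\beta(u)\to0$ as $u\to\infty$. By \eqref{eq:sharpkink}, the event
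\[
\mathcal B_j=\{X_{1:n}\text{ fits $g_*$ at level }\delta^2u,\ \ \nu_{G_*-F_0}(W)\le C\delta\theta_u\}
\]
has probability at least $\PP(\mathcal E)-\beta(u)-o(1)$. It depends only on $X_{1:n}$.

On $\mathcal B_j$, Lemma~\ref{lem:window}(a) gives $|\log g_*-\phi_0|\le c_1h/8$ on $[-h/2,h/2]$. Flatten the peak by setting $g\propto\min\{g_*,f_0(0)e^{-c_1h}\}$. The truncation acts only within $[-2c_1h,2c_1h]$, where it lowers $\log g_*$ by at most $2c_1h$. Hence $H^2(g,g_*)\le Cu/n$ and, whenever $F_0(J)\ge\eta$,
\[
\nu_{G-G_*}(J)\le Cc_1h\{F_0(J\cap W)+pF_0(J)\}\le Cc_1\sqrt{F_0(J)u/n}.
\]
So the sample fits $g$ at level $u$. Moreover, $g$ is constant on $[-c_1h/2,c_1h/2]$, and $\log g(0)=\phi_0(0)-c_1h+O(h^2)$.

By Lemma~\ref{lem:mass}, $\nu_{\hF_\infty-G}(W)\le\delta\theta_u$ with conditional probability at least $q=e^{-(k_\gamma+1)u}$. In that case Lemma~\ref{lem:basic}(a), with $t=c_1h/8$, gives $|\hp_\infty(0)-\log g(0)|\le C\delta h/c_1\le c_1h/4$. Therefore
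\[
\PP\big(c_1h_j/2\le\phi_0(0)-\hp_\infty(0)\le2c_1h_j\big)\ge q\{\PP(\mathcal E)-\beta(u)-o(1)\}.
\]
These events are disjoint, since $h_j/h_{j+1}>4$. Summing over $0\le j<j_0$ gives $\limsup_N\PP(\mathcal E)\le\beta(u)+1/(qj_0)$. Let $j_0\to\infty$, and then $u\to\infty$.
\end{proof}

\subsection{Comparison with other methods}

Mariucci, Ray and Szab\'o \cite{MRS} prove near-minimax Hellinger contraction for an exponentiated Dirichlet process mixture prior. Contraction alone does not give coverage of credible bands. Deng, Han and Sen \cite{DHS} build pointwise intervals from the knots of the NPMLE. Their coverage is asymptotically exact at a fixed density with a smoothness and curvature condition at the point. Our guarantees are not exact, but they are simultaneous in $x$ and uniform over $\F$.

The closest work is that of Walther, Ali, Shen and Boyd \cite{WASB}, who intersect $\F$ with a multiscale confidence set for the distribution function. Their band is valid on the whole line for every $N$. At a fixed level it has width $O(\sqrt{\log\log N/N})$ where $\phi_0$ is affine, which is slightly smaller than ours there. It is defined by nonconvex optimization problems. They remark that no way of obtaining a band from maximum likelihood appears to be known. Theorem~\ref{thm:band} supplies one on $\X$, using only sampling from the NPMLE and refitting.

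\section{Summary and discussion}\label{sec:disc}

On $\X$, the slightly widened envelope of draws from the log-concave martingale posterior is an honest confidence band, with width of the order of the local modulus. For long runs and widening factors close to one, the number of draws needed in the worst case is $N^{1/5+o(1)}$. Short runs, and unwidened intervals of a fixed level, can have coverage tending to zero.

These are large-sample results, and our proofs do not give practical values for $T$, $N_0$ or $\alpha_0$. They make no coverage claim beyond the $N^{-1/3}$ quantiles. The densities in Theorem~\ref{thm:sharp} depend on $N$, and fewer draws may be enough at a fixed smooth density. Theorem~\ref{thm:lap} leaves open whether a larger polynomial number of draws could replace the widening. Finally, inequality \eqref{eq:mono} uses only the convexity of the set of log-densities, so the reweighting argument may extend to other shape constraints.

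\end{document}
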